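\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\Sp{\mathbb{S}}
\def\Hi{\mathcal{H}}
\def\bZ{\mathbf{Z}}
\def\bV{\mathbf{V}}
\def\bB{\mathbf{B}}
\def\bC{\mathbf{C}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\vol}{vol}

\title{Funk--Hecke Spaces Are Limits of Analytic Manifolds:\\
Hilbert's Fifth Problem for Isotropic Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract}\quad
The series representation of an isotropic vector random field on a sphere by waves
around a random pole rests on the Funk--Hecke formula. This paper considers any second
countable locally compact space, with a continuous proper separation function in place
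of the angular distance, on which such waves are isotropic. Such a space is a
continuous association scheme. It is shown to be an inverse limit of finite-dimensional
real-analytic Riemannian manifolds, and to be such a manifold itself if it is locally
connected and finite-dimensional. No metric, commutativity or group action is assumed.
Second countable locally compact groups are a special case, so the result contains the
solution of Hilbert's fifth problem, which is not used. The proof constructs a random
field whose wave profile is built from its own covariance function. It follows that
the functions in any complete Funk--Hecke system on a compact space are Laplace
eigenfunctions, and that scaling limits of uniformly doubling graphs in association
schemes are manifolds.

\medskip
\noindent
{\bf Mathematics Subject Classification (2020)}\quad
60G60 $\cdot$ 22D05 $\cdot$ 43A62 $\cdot$ 05E30

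\section{Introduction}

Let $\{\bZ(x;t),\ x\in X,\ t\in\T\}$ be an $m$-variate random field with finite second
moments, where $X$ is a second countable locally compact Hausdorff space and $\T=\R$ or
$\Z$. To speak of isotropy one must say when two pairs of sites are alike. We do so by
a continuous map $\rho$ from $X\times X$ onto a second countable locally compact
Hausdorff space $K$, called the {\em separation}, such that
\begin{itemize}
\item[(A1)] for some $e\in K$, $\rho(x,y)=e$ if and only if $x=y$;
\item[(A2)] for each $x$, the map $\rho(x,\cdot)$ is proper, that is, preimages of
compact sets are compact.
\end{itemize}
The angular distance on $\Sp^d$ and the lag $y-x$ on $\R^d$ are examples. A function
of $(x,y)$ is {\em radial} if it depends only on $\rho(x,y)$, and for a function $f$
on $K$ we abbreviate $f(\rho(x,y))$ to $f(x,y)$. The field is isotropic on $X$ and
stationary on $\T$ if its mean is constant and
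\[
 \cov(\bZ(x;t_1),\bZ(y;t_2))=\bC(\rho(x,y);t_1-t_2).
\]

For $X=\Sp^d$, $d\ge2$, Ma \cite{Ma} realized the covariance matrix function
$\sum_n\bB_n(t)P_n(\rho)$ by the series
\begin{equation}\label{series}
 \bZ(x;t)=\sum_{n=0}^\infty \bV_n(t)\,P_n(x,U).
\end{equation}
Here $P_n$ is the ultraspherical polynomial in $\cos\rho$, the $\bV_n$ are independent
stationary processes, and the pole $U$ has the uniform distribution $\mu$. The
construction works because of the Funk--Hecke formula
\begin{equation}\label{FH}
 \int_X P_i(x,u)P_j(y,u)\,\mu(du)=\delta_{ij}\,\alpha_i^{-2}P_i(x,y),
\end{equation}
in which the $\alpha_i$ are positive constants. Ma asked whether (\ref{series})
extends to compact two-point homogeneous spaces, and pointed to (\ref{FH}) as the
deciding property. Ma and Malyarenko \cite{MM} gave a positive answer. In both papers
the domain is from the outset a manifold with a transitive group. We ask what
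(\ref{FH}) says about a domain on which neither is given.

The property to be studied is the following one, for a nonzero Radon measure $\mu$
on $X$:
\begin{itemize}
\item[(A3)] for all $f,g\in C_c(K)$, the function $\int_X f(x,u)g(y,u)\,\mu(du)$ is
radial.
\end{itemize}
We call $(X,\rho,\mu)$ a {\em Funk--Hecke space} if (A1)--(A3) hold. When $X$ is
compact, (A3) follows from (\ref{FH}) for any system $P_n$ with dense span in $C(K)$.
In general, let $\{U_i\}$ be a Poisson process of poles with intensity $\mu$. The
field $\sum_i\mathbf f(x,U_i)$ has covariance matrix
$\int\mathbf f(x,u)\mathbf f(y,u)^\top\mu(du)$, so (A3) says exactly that this field
is isotropic for every continuous, compactly supported vector profile $\mathbf f$.

Our main result is that this second-order condition creates a differentiable
structure. Every Funk--Hecke space is an inverse limit of finite-dimensional
real-analytic Riemannian manifolds. If it is locally connected and finite-dimensional,
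it is itself such a manifold, with radial Riemannian distance and with $\mu$
proportional to the volume.

Finite Funk--Hecke spaces are the association schemes, which in the symmetric case go
back to Bose and Shimamoto \cite{BS}. Continuous association schemes were introduced,
with somewhat different axioms, by Voit \cite{Voit}. For a group with
$\rho(x,y)=x^{-1}y$ our result is the solution of Hilbert's fifth problem, due to von
Neumann \cite{vN} in the compact case and to Gleason \cite{Gl}, Montgomery and Zippin
\cite{MZ} and Yamabe \cite{Ya} in general; see \cite{Tao}. Wang \cite{Wang} classified
compact connected two-point homogeneous spaces, and Hrushovski \cite{Hr} found
Riemannian models for approximately homogeneous approximate equivalence relations.
Both reach a manifold by way of a transitive group. Without a group, Kirchheim and
Preiss \cite{KP} proved that a uniformly distributed measure in $\R^d$ has an analytic
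variety as its support, and Szab\'o \cite{Sz} studied (A3) for the distance of a
Riemannian manifold. There a finite-dimensional smooth structure is part of the
hypothesis. We know of no earlier result that obtains one from (A1)--(A3) alone.

Section 2 describes the structure of the domain, and Section 3 draws the consequences
for random fields and their series representations. Section 4 contains some remarks.
All proofs are in Section 5.

\section{Structure of the Domain}

From now on $(X,\rho,\mu)$ is a Funk--Hecke space. For $A,B\subset K$ put
\[
 AB=\{\rho(x,y):\ \rho(x,z)\in A,\ \rho(z,y)\in B\ \text{ for some } z\}.
\]
The first lemma lists what takes the place of the group axioms.

\begin{lemma}\label{L1}
{\rm(i)} The measure $\mu$ has full support, and its image $\nu$ under
$\rho(x,\cdot)$ does not depend on $x$. The map $\rho(x,\cdot)$ is open and onto $K$.
There is a continuous involution $k\mapsto k^*$ of $K$ with $\rho(y,x)=\rho(x,y)^*$.

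{\rm(ii)} Triangles can be copied: if $\rho(x,y)=\rho(x',y')$, then for every $z$
there is $z'$ with $\rho(x',z')=\rho(x,z)$ and $\rho(y',z')=\rho(y,z)$. Every finite
chain of points from $x$ to $y$ has a copy from $x'$ to $y'$ with the same separations
between consecutive points.

{\rm(iii)} The product of nonempty compact subsets of $K$ is compact, associative, and
jointly continuous for Hausdorff convergence within a compact set.
\end{lemma}

For $f,g\in C_c(K)$ we may therefore define $f^*$ and $f*g$ in $C_c(K)$ by
\[
 f^*(x,y)=f(y,x),\qquad (f*g)(x,y)=\int_X f(x,u)g(u,y)\,\mu(du).
\]

A {\em subscheme} is a compact set $N\subset K$ with $e\in N=N^*$ and $NN\subset N$.
Then $\rho(x,y)\in N$ is an equivalence relation on $X$, with compact classes $[x]_N$
and quotient space $X/N$. We call $N$ {\em locally maximal} if some neighborhood of
$N$ contains no subscheme strictly larger than $N$. Manifolds below have no boundary.
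They may be disconnected or of dimension zero, and the Riemannian distance between
different components is infinite.

\begin{theorem}\label{T1}
Every Funk--Hecke space has subschemes $N_1\supset N_2\supset\cdots$, with
intersection $\{e\}$, such that the following hold.

{\rm(i)} Each $X_j=X/N_j$ is a complete real-analytic Riemannian manifold of finite
dimension. Its distance, lifted to $X\times X$, is radial, and the image of $\mu$ is a
constant multiple of its volume.

{\rm(ii)} The projections $X_{j+1}\to X_j$ are proper, surjective $C^\infty$
submersions, and $X$ is homeomorphic to their inverse limit.
\end{theorem}

\begin{theorem}\label{T2}
Suppose that the Funk--Hecke space $X$ is locally connected and has finite covering
dimension, or that some neighborhood of $e$ contains no subscheme other than $\{e\}$.
Then $N_j=\{e\}$ for large $j$. Thus $X$ is a complete real-analytic Riemannian
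manifold, its distance is radial, and $\mu$ is a constant multiple of its volume.
\end{theorem}

Theorem 1 is derived from three lemmas.

\begin{lemma}\label{L2}
Every neighborhood of $e$ contains a locally maximal subscheme.
\end{lemma}

In (\ref{series}) the profile of each wave is proportional to the covariance function
of that wave. The next lemma, which is the key step, is a nonlinear substitute for
this property.

\begin{lemma}\label{L3}
Let $N$ be a locally maximal subscheme. There are $C,\phi,\eta\in C_c(K)$, and
$\Theta\in C^\infty(\R)$ vanishing on $(-\infty,3/4]$, such that $\{C=1\}=N$ and
\begin{equation}\label{self}
 C=\phi*\phi^*,\qquad \phi=\Theta(C)*\eta .
\end{equation}
\end{lemma}

Equation (\ref{self}) makes the vectors $\phi(x,\cdot)\in L^2(\mu)$ fixed points of a
smooth map with compact derivative. This confines them locally to a finite-dimensional
manifold, and the last lemma applies.

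\begin{lemma}\label{L4}
Let $\Phi$ map $X$ into a real Hilbert space $\Hi$, with
$\langle\Phi x,\Phi y\rangle=C(x,y)$, where $C\in C_c(K)$ and $C(e)=1$. Suppose that
each point of $Y=\Phi(X)$ has a neighborhood in $Y$ that lies in a finite-dimensional
$C^\infty$ submanifold of $\Hi$. Then $Y$ is a closed $C^\infty$ submanifold of
constant finite dimension. Its induced metric is complete and real-analytic, its
distance lifts to a radial function, and its volume is a constant multiple of
$\Phi_*\mu$.
\end{lemma}

\noindent
{\bf Example 1}\quad
Let $X=K=G$ be a second countable locally compact group, $\rho(x,y)=x^{-1}y$, and
$\mu$ a left Haar measure. The subschemes are the compact subgroups. By Theorem 1, $G$
acts properly and isometrically on the manifold $G/N_j$. If $G$ is connected, its
image is a closed subgroup of the isometry group, which is a Lie group by the
Myers--Steenrod theorem, and the kernel lies in $N_j$. So $G$ has arbitrarily small
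compact normal subgroups with Lie quotient, which is the Gleason--Yamabe theorem. In
the same way Theorem 2 shows that a locally Euclidean group is a Lie group. Solenoids
and the infinite torus show that neither local connectedness nor finite dimension
suffices alone in Theorem 2.

\medskip
\noindent
{\bf Example 2}\quad
Isotropy in the sense of (A3) need not come from a group. Let $A_0,\dots,A_8$ be real
symmetric $16\times16$ matrices with $A_iA_j+A_jA_i=2\delta_{ij}I$. On $\R^{16}$ with
Lebesgue measure put
\[
 \rho(x,y)=(z^\top z,\ z^\top A_0z,\ \dots,\ z^\top A_8z),\qquad z=y-x .
\]
The functions $\exp(-z^\top Az)$, with $A=aI+\sum b_iA_i$ and $a>\|b\|$, span a dense
subspace of $L^2(\nu)$, by uniqueness for Laplace transforms. This subspace is closed
under convolution, since $A^{-1}=(aI-\sum b_iA_i)/(a^2-\|b\|^2)$. Hence (A3) holds.
The level sets of $\rho(0,\cdot)$ away from $0$ are the $7$-spheres of the octonionic
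Hopf fibration; see \cite{Ra}. But a map that fixes $0$ and preserves $\rho$ is
orthogonal and commutes with all the $A_i$, so it is $\pm I$.

\medskip
A finite association scheme may have no nontrivial automorphism at all. Theorem 2
still controls the continuum limits of such schemes. For Cayley graphs the following
statement is a step in Gromov's theorem on polynomial growth \cite{Gr}, and for
vertex-transitive graphs more is known \cite{BFT}.

\begin{theorem}\label{T3}
Let $\Gamma_i$ be connected locally finite graphs. Suppose that each vertex set, with
counting measure, is a Funk--Hecke space in which adjacency is radial. Let $d_i$ be
the graph distance multiplied by $\varepsilon_i\to0$, and suppose that the $d_i$-balls
satisfy $|B(x,2r)|\le D|B(x,r)|$ for all $r\ge\varepsilon_i$, with $D$ independent of
$i$. Then every pointed Gromov--Hausdorff limit of $(\Gamma_i,d_i)$ is homeomorphic to
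a finite-dimensional real-analytic manifold.
\end{theorem}

\section{Series Representations}

Lemma 3 has a direct meaning for random fields. Let $\{U_i\}$ be a Poisson process
with intensity $\mu$. Independently of it, let $\bV_i$ be independent copies of a
centered $m$-variate stationary process with covariance matrix function $\bB(t)$. Then
\[
 \bZ(x;t)=\sum_i\bV_i(t)\,(\Theta(C)*\eta)(x,U_i)
\]
has covariance matrix function $\bB(t)C(\rho)$. Although $\eta$ is merely continuous,
the proof of Theorem 1 shows that this field is infinitely differentiable in mean
square on the manifold $X/N$. Smooth fields are in fact dense among all isotropic
ones.

\begin{theorem}\label{T4}
Let $\bZ$ be an $m$-variate field that is isotropic and mean square continuous on a
Funk--Hecke space $X$, and stationary on $\T$. There are isotropic stationary fields
$\bZ_j$ such that $\bZ_j(\cdot\,;t)$ is a mean square $C^\infty$ function on the
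manifold $X_j$, and
\[
 \sup_{x\in X,\ t\in\T}\mathrm E\|\bZ_j(x;t)-\bZ(x;t)\|^2\longrightarrow0 .
\]
\end{theorem}

Ultraspherical polynomials satisfy both (\ref{FH}) and a second-order differential
equation. The next theorem shows that the first property always entails the second.

\begin{theorem}\label{T5}
Let $X$ be compact, let $\rho$ satisfy {\rm(A1)}, and let $\mu$ be a probability
measure. Suppose that nonzero real functions $P_0,P_1,\ldots$ span a dense subspace of
$C(K)$ and satisfy {\rm(\ref{FH})}. Then $X$ is a Funk--Hecke space. For each $n$ and
all large $j$, $P_n(x,y)$ is a smooth function on $X_j\times X_j$, and in each
variable it is an eigenfunction of the Laplace--Beltrami operator of $X_j$.
\end{theorem}

Consequently, on any such domain, each truncation of (\ref{series}) is a finite sum of
Laplace eigenfunctions on a compact analytic manifold.

\section{Concluding Remarks}

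It matters that (A3) involves two sites. Its special case $x=y$ says that the law of
$\rho(x,U)$ does not depend on $x$. This holds for the Euclidean distance and surface
measure on the cone $x_4^2=x_1^2+x_2^2+x_3^2$ \cite{KoP}, which is not a manifold.

Several ingredients of the proof are borrowed. Smoothing by convolution is central in
\cite{Gl}, and the use of the Peter--Weyl theorem to dispose of small subgroups is
central in \cite{Ya}. Embeddings in $L^2$ by radial kernels appear in \cite{Sz}. In
Lemma 4 the differentiation of radial integrals is in the spirit of \cite{KP,KoP},
Step 3 uses Federer's ideas on positive reach \cite{Fe}, and Step 5 is Christensen's
uniqueness argument \cite{Ch}. Theorem 2 is deduced from Theorem 1 as it is for groups
\cite{MZ}. What appears to be new, even for groups, is the use of (\ref{self}). It
replaces Gleason's commutator estimates and the construction of one-parameter
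subgroups.

Theorem 1 is a regularity theorem, and it does not list the manifolds that occur. We
do not know whether every connected Funk--Hecke space has a transitive group of
separation-preserving maps. Example 2 shows that such a group need not be transitive
on pairs with a given separation. We know no example of that behavior on a compact
connected space.

\section{Proofs}

\subsection{Proof of Lemma 1}

By (A3), the image $\nu_{x,y}$ of $\mu$ under the proper map
$u\mapsto(\rho(x,u),\rho(y,u))$ depends only on $\rho(x,y)$. In particular (A3)
extends to nonnegative Borel functions, and $\nu$ does not depend on $x$. Proper maps
are closed, so the sets $\{\rho(x,\cdot)\in W\}$, with $W$ a neighborhood of $e$, form
a neighborhood base at $x$. Taking $x$ in the support of $\mu$ gives $\nu(W)>0$, and
hence $\mu$ has full support.

The support of $\nu_{x,y}$ is therefore the range of the map above, which proves that
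triangles can be copied. The case $x=y$ shows that $\rho(x,\cdot)$ is onto. The case
$z=x$ shows that $\rho(x,y)$ determines $\rho(y,x)$. Since $\rho(x,\cdot)$ is a
quotient map, the involution is continuous, and a radial function that is continuous
in one variable is continuous on $K$. To copy a chain $x=x_0,\dots,x_n=y$, copy the
triangles $(x,x_{i+1},x_i)$ successively for $i=n-1,\dots,1$.

Let $k_i\to k=\rho(x,y)$, and choose $z_i$ with $\rho(x,z_i)=k_i$. Along a subsequence
$z_i\to z$, and $\rho(x,z)=k$. Copying $(x,z,z_i)$ onto $(x,y)$ gives $y_i$ with
$\rho(x,y_i)=k_i$ and $\rho(y,y_i)=\rho(z,z_i)\to e$. Thus $y_i\to y$, and
$\rho(x,\cdot)$ is open.

Associativity follows from (ii). Any triangle has a copy with a chosen vertex at a
fixed point $z$. So $AB$ is the image under $\rho$ of the Cartesian product of the
preimages of $A^*$ and $B$ under $\rho(z,\cdot)$. This last map is proper and open, so
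the preimages are compact and depend continuously on $A$ and $B$. This proves (iii).

\medskip
We record one more construction. Let $N$ be a subscheme, and let $\eta\in C_c(K)$ be
nonnegative with $\eta(e)>0$. Put
\begin{equation}\label{avg}
 \eta_N(x,z)=c\,\max\{\eta(x',z):\ x'\in[x]_N\}.
\end{equation}
This function is radial by (ii), and it is continuous in $z$, so it belongs to
$C_c(K)$. Choose $c$ so that $\int\eta_N\,d\nu=1$. Then $\eta_N(x,\cdot)$ is a
probability density that depends only on $[x]_N$. The support of $\eta_N$ shrinks to
$N$ as that of $\eta$ shrinks to $\{e\}$.

\subsection{Proof of Lemma 2}

{\em Step 1.} We show that every subscheme $H\ne\{e\}$ carries a continuous function
$\delta\ge0$, with $\delta(e)=0$ and $\delta\not\equiv0$, such that
\begin{equation}\label{gap}
 \max_N\delta\notin(0,1)\quad\text{for every subscheme } N\subset H .
\end{equation}
Fix a class $X_0=[x_0]_H$. Let $\mu_0$ be a weak limit point of the measures
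$\eta_H(x_0,\cdot)\mu$ as the support of $\eta$ shrinks. It is a probability measure
on $X_0$. Since $\eta_H(x,\cdot)=\eta_H(x_0,\cdot)$ for $x\in X_0$, condition (A3) for
$f\eta_H$ and $g$ shows in the limit that $(X_0,\rho,\mu_0)$ is a compact Funk--Hecke
space, with $H$ in place of $K$. The rest of this step takes place there.

The kernels in $\mathcal A=C(H)$ form an algebra of compact operators on $L^2(\mu_0)$
that is closed under adjoints. Take a nonconstant $a=a^*\in\mathcal A$. It has a
nonzero eigenvalue whose eigenspace $\mathcal V_0$ contains a nonconstant function.
The orthogonal projection onto $\mathcal V_0$ is $p=aq(a)a$ for a continuous function
$q$. Approximating $q$ by polynomials approximates the kernel of $p$ uniformly, so
$p\in\mathcal A$.

An element $b$ of $\mathcal Ap$ is determined by the function $b(x_0,\cdot)$, which
lies in $\mathcal V_0$. Hence $\mathcal Ap$ has a finite basis $b_1,\dots,b_r$. The
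sum $\mathcal V$ of the ranges of the $b_i$ is finite-dimensional, contains
$\mathcal V_0$, and is invariant under $\mathcal A$. The projection $p_1$ onto
$\mathcal V$ is a polynomial without constant term in $\sum b_ib_i^*$, so it lies in
$\mathcal A$. Define the continuous radial function
\[
 \delta(x,y)=\|p_1(x,\cdot)-p_1(y,\cdot)\|_2
 =\max\{|v(x)-v(y)|:\ v\in\mathcal V,\ \|v\|_2\le1\}.
\]
It is not identically zero. Suppose that $\max_N\delta<1$. Choose $\eta_N\in\mathcal A$
as in (\ref{avg}), with $\delta<1$ on its support. Then $\|\eta_Nv-v\|_2<\|v\|_2$ for
nonzero $v\in\mathcal V$, so the operator $\eta_N$ maps $\mathcal V$ onto itself.
Every element of $\mathcal V$ is therefore constant on the classes of $N$, and
$\max_N\delta=0$. This proves (\ref{gap}), and also that $\max_H\delta\ge1$.

\medskip
{\em Step 2.} Fix a metric on $K$. By Lemma 1(iii), a Hausdorff limit of subschemes
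lying in a compact set is a subscheme. Suppose that a relatively compact open
neighborhood $W$ of $e$ contains no locally maximal subscheme.

For $\varepsilon>0$, consider the subschemes in $\overline W$ that can be reached from
$\{e\}$ by a finite increasing sequence of subschemes, with consecutive Hausdorff
distances less than $\varepsilon$. The closure of the union of a totally ordered
family of them lies within $\varepsilon$ of one member, so it can be reached too. By
Zorn's lemma there is a maximal one, $H_\varepsilon$. It meets $\partial W$, since
otherwise it could be enlarged by one more step. Along a sequence $\varepsilon\to0$,
the sets $H_\varepsilon$ converge to a subscheme $H\ne\{e\}$.

Extend the function $\delta$ of Step 1 continuously to $K$. Along the sequence that
leads to $H_\varepsilon$, the maximum of $\delta$ starts at $0$, changes by $o(1)$ at
each step, and ends above $1-o(1)$. So there are subschemes
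$N_\varepsilon\subset H_\varepsilon$ with $\max_{N_\varepsilon}\delta\to1/2$. A limit
point $N\subset H$ of these contradicts (\ref{gap}).

\subsection{Proof of Lemma 3}

Let $W_0$ be a compact neighborhood of $N$ that contains no strictly larger subscheme.
By Lemma 1(iii) there is a compact neighborhood $W=W^*$ of $N$ with $W^4\subset W_0$.
Write $S_k=N\cup\{k,k^*\}$. We claim that, for some integer $n\ge2$,
\begin{equation}\label{escape}
 S_k^{\,n}\subset W_0\quad\Longrightarrow\quad k\in W .
\end{equation}
Otherwise there are counterexamples $k_n\in W_0\setminus W$, with a limit point
$k\notin N$. By Lemma 1(iii) all powers of $S_k$ lie in $W_0$. They increase to a
Hausdorff limit, which is a subscheme in $W_0$ strictly larger than $N$. This proves
the claim.

Fix a nonnegative $\eta\in C_c(K)$, supported in $W$, with $\int\eta\,d\nu=1$. Fix a
smooth function $\Theta_0\ge0$ that vanishes on $(-\infty,1-n^{-2}]$ and has
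$\Theta_0(1)>0$. Let $\mathcal F$ consist of the nonnegative $f\in C_c(K)$ that are
supported in $W$, have $\int f\,d\nu=1$, and are such that $f(x,\cdot)$ depends only
on $[x]_N$. This set is convex and closed in the supremum norm. It is nonempty by
(\ref{avg}). For $f\in\mathcal F$ define
\[
 \psi_f=f*\eta,\qquad
 C_f=\frac{\psi_f*\psi_f^*}{\int\psi_f^2\,d\nu},\qquad
 Jf=\frac{\Theta_0(C_f)}{\int\Theta_0(C_f)\,d\nu}.
\]

We check that $J$ maps $\mathcal F$ into itself. The number $C_f(x,y)$ is the inner
product of the unit vectors $\xi_x$ and $\xi_y$ in $L^2(\mu)$ that are proportional to
$\psi_f(x,\cdot)$ and $\psi_f(y,\cdot)$. It vanishes unless $\rho(x,y)\in W^4$. The
vector $\xi_x$ depends only on $[x]_N$, and so does $Jf(x,\cdot)$. Suppose that
$Jf(k)>0$. Then $\|\xi_x-\xi_y\|<\sqrt2/n$ whenever $\rho(x,y)\in S_k$. By the
triangle inequality, $C_f>0$ on $S_k^{\,n}$. Hence $S_k^{\,n}\subset W^4\subset W_0$,
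and (\ref{escape}) gives $k\in W$.

Next, fix $x$. Each function $\psi_f(x,\cdot)$ is an average of the functions
$\eta(z,\cdot)$, with $z$ in the compact set $\{\rho(x,\cdot)\in W\}$. So these
functions are uniformly bounded and equicontinuous, and their supports lie in one
compact set. As $\rho(x,\cdot)$ is onto, the set $\{\psi_f:f\in\mathcal F\}$ has
compact closure in the supremum norm on $K$. Every element of this closure is
nonnegative, is supported in $W^2$, and has integral $1$. The formulas for $C_f$ and
$Jf$ thus have positive denominators and are continuous on the closure. So $J$ is
continuous and has relatively compact range.

By Schauder's theorem, $Jf=f$ for some $f\in\mathcal F$. Put $C=C_f$ and
$\phi=\psi_f/\|\psi_f\|_{L^2(\nu)}$. Then (\ref{self}) holds with $\Theta$ a constant
multiple of $\Theta_0$. Finally, $C(x,y)=1$ means $\xi_x=\xi_y$. So $\{C=1\}$ is a
subscheme between $N$ and $W_0$, and it equals $N$.

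\subsection{Proof of Lemma 4}

Put $\lambda=\Phi_*\mu$. Since $\|\Phi x-\Phi y\|^2=2-2C(x,y)$, the map $\Phi$ is
continuous, and for $y\in Y$ and $0<r\le1$ the ball
$B(y,r)=\{z\in Y:\|z-y\|\le r\}$ has compact preimage. So these balls are compact,
$Y$ is closed, and $\Phi:X\to Y$ is proper. Moreover $b(r)=\lambda(B(y,r))$ is
positive, finite and independent of $y$.

\medskip
{\em Step 1: $Y$ is a manifold near some point.}
Let $M$ be a smooth submanifold, of the least possible dimension $n$, that contains a
nonempty relatively open subset $E$ of $Y$. If a smooth function on $M$ is constant on
$E$, then its differential vanishes on $E$. Otherwise a level set would contradict the
choice of $n$. Applying this to the partial derivatives in a chart, we see that the
second derivatives vanish on $E$ as well.

We claim that $E$ is open in $M$. If not, take $w\in M\setminus E$ very close to a
point of $E$, and let $y$ be a point of $Y$ nearest to $w$. Then $y\in E$, and the
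projection of $w-y$ to $T_yM$ is nonzero. Let $v$ be the unit vector in its direction,
and put $h(z)=\langle z-y,v\rangle$. For $z\in Y$ we have
$2\langle z-y,w-y\rangle\le\|z-y\|^2$. For $z$ near $y$, the component of $z-y$ normal
to $T_yM$ is $O(\|z-y\|^2)$. Hence, for some constant $c$,
\begin{equation}\label{oneside}
 h(z)\le c\|z-y\|^2\qquad\text{for } z\in Y \text{ near } y .
\end{equation}

Let $\theta$ be smooth and vanish on $[1/4,\infty)$. The function
$F(u)=\int\theta(\|u-z\|^2)\,\lambda(dz)$ is smooth near $Y$ and constant on $Y$. Let
$\sigma$ be a smooth curve in $M$ with $\sigma(0)=y$ and $\sigma'(0)=v$. The first two
derivatives of $F\circ\sigma$ vanish at $0$. With $\theta'$ and $\theta''$ evaluated
at $\|z-y\|^2$, this says that
\begin{equation}\label{moments}
 \int\theta' h\,d\lambda=0,\qquad
 \int\theta'\,\bigl(1+\langle y-z,\sigma''(0)\rangle\bigr)\,d\lambda
 =-2\int\theta''h^2\,d\lambda .
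\end{equation}
The first identity holds for all $\theta$, so $h$ has integral zero over every small
ball about $y$. Together with (\ref{oneside}), this gives
\[
 \int_{B(y,2r)}h^2\,d\lambda\le 2r\int_{B(y,2r)}|h|\,d\lambda
 =4r\int_{B(y,2r)}h^+\,d\lambda\le16c\,r^3\,b(2r).
\]
In the second identity take $\theta'(s)=\chi(s/r^2)$, where $\chi\ge0$ equals $1$ on
$[0,1]$ and $0$ on $[4,\infty)$. For small $r$ the left side is at least $b(r)/2$, so
$b(r)=O(r\,b(2r))$. Thus $b(r)$ decays faster than every power of $r$. But a compact
neighborhood of $y$ in $E$ has positive measure and is covered by $O(r^{-n})$ balls
$B(z,r)$. This contradiction proves the claim.

So $Y$ is a smooth $n$-manifold near some point $y_0=\Phi x_0$. If $n=0$, then every
point of $Y$ is isolated, because $\rho(x_0,\cdot)$ is onto, and the lemma holds.
Assume from now on that $n\ge1$.

\medskip
{\em Step 2: smooth curves join all nearby pairs.}
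For $x,x'\in X$ let
\begin{equation}\label{chain}
 \ell(x,x')=\lim_{\varepsilon\downarrow0}\ \inf\sum_i\|\Phi u_i-\Phi u_{i-1}\|,
\end{equation}
where the infimum is over the chains $(u_i)$ from $x$ to $x'$ in which all the terms
are less than $\varepsilon$. This function is radial by Lemma 1(ii). It depends only
on $\Phi x$ and $\Phi x'$, dominates $\|\Phi x-\Phi x'\|$, and satisfies the triangle
inequality. Near $y_0$ it is the Riemannian distance. Fix $r_0$ below the injectivity
radius at $y_0$, and so small that $B(y_0,3r_0)\subset E$.

We prove that there are positive constants $r_1,c_1,c_2,\dots$ with this property:
\begin{quote}
(G) If $y,z\in Y$ and $0<\|y-z\|\le r_1$, there is a smooth unit-speed curve
$\gamma:[0,r_0]\to Y$ with $\|\gamma^{(j)}\|\le c_j$ for all $j\ge1$, such that
$\gamma(0)=y$ and $\gamma(s)=z$ for some $s\le2\|y-z\|\le r_0/2$.
\end{quote}
For $y=y_0$ the geodesics from $y_0$ serve. In general, write $y=\Phi u_0$ and
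$z=\Phi u$, and choose $u'$ with $\rho(x_0,u')=\rho(u_0,u)$. Let $\gamma_0$ be the
geodesic from $y_0$ with $\gamma_0(s)=\Phi u'$, and choose $w'$ with
$\Phi w'=\gamma_0(r_0)$. Copy the triangle $(x_0,u',w')$ to a triangle $(u_0,u,w)$.

Every pair with $\ell\le r_0$ has an $\ell$-midpoint, since this is true for pairs
that start at $x_0$ and triangles can be copied. Put $u_s=u$ and $u_{r_0}=w$. Repeated
bisection gives points $u_t$, for $t$ in a dense subset of $[0,r_0]$, with
$\ell(u_t,u_\tau)=|t-\tau|$.

Let $t<\tau$. Copy the triangle $(u_0,w,u_\tau)$ onto $(x_0,w')$. The third vertex
$u'_\tau$ satisfies $\Phi u'_\tau=\gamma_0(\tau)$, because $\gamma_0$ is the only
minimizing geodesic between its endpoints. Now copy $(u_0,u_\tau,u_t)$ onto
$(x_0,u'_\tau)$. For the same reason, the third vertex is mapped to $\gamma_0(t)$.
Therefore
\[
 \|\Phi u_t-\Phi u_\tau\|=\|\gamma_0(t)-\gamma_0(\tau)\| .
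\]
So $t\mapsto\Phi u_t$ extends to a curve in $Y$ that is the image of $\gamma_0$ under
an affine isometry of its closed affine hull. This proves (G).

\medskip
{\em Step 3: $Y$ is locally a Lipschitz graph.}
Let $T_y$ be the closure of the set of nonnegative multiples of $\gamma'(0)$, over the
curves in (G) that start at $y$. Taylor's formula gives, uniformly for nearby
$y,z\in Y$ and small $v\in T_y$,
\begin{equation}\label{cone}
 \dist(z-y,T_y)=O(\|z-y\|^2),\qquad \dist(y+v,Y)=O(\|v\|^2).
\end{equation}
It also shows that $(y+z)/2$ and $2z-y$ are within $O(\|z-y\|^2)$ of $Y$. Hence, for
$v,w\in T_y$, the points $y+t(v+w)/2$ and $y-tv$ are within $O(t^2)$ of $Y$. By
(\ref{cone}), $T_y$ is then a linear subspace. It is finite-dimensional, because it
lies in the tangent space of any submanifold that contains $Y$ near $y$. Let $\Pi$ be
the orthogonal projection onto $T_y$.

Suppose that $z\in Y$, $\|z-y\|=\varepsilon$, and $v\in T_z$ is a unit vector. By
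(\ref{cone}), both $z$ and $z+\varepsilon v$ are within $O(\varepsilon^2)$ of $y+T_y$.
So $\dist(v,T_y)=O(\varepsilon)$, and the same holds with $y$ and $z$ interchanged.
For small $r$ and all $z,z'\in B(y,r)$, it follows that $\Pi$ maps $T_z$ onto $T_y$
and that $\|z-z'\|\le2\|\Pi(z-z')\|$.

Given $w\in T_y$ with $\|w\|<r/4$, minimize $\|\Pi(z-y)-w\|$ over $z\in B(y,r)$. A
minimizer has $\|\Pi(z-y)\|\le2\|w\|$, so $\|z-y\|<r$. The minimum is zero, since
otherwise moving in a suitable direction of $T_z$ would lower it, by (\ref{cone}).
Thus $z\mapsto\Pi(z-y)$ has a Lipschitz inverse $G$, which maps an open ball of $T_y$
onto a neighborhood of $y$ in $Y$.

\medskip
{\em Step 4: $G$ is smooth.}
Suppose that $G$ is locally $C^{k,1}$, as it is for $k=0$. Let $w$ range over a
compact part of the ball, and let $v\in T_y$ have small norm $\varepsilon$. Join
$G(w)$ to $G(w+v)$ by a curve from (G), rescaled to the interval $[0,1]$. Then
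$\gamma^{(j)}=O(\varepsilon^j)$ for all $j\ge1$. The same bounds hold for
$u(t)=\Pi(\gamma(t)-y)$. Also $\gamma=G\circ u$ and $u(t)=w+tv+O(\varepsilon^2)$.

Let $p$ be the Taylor polynomial of $G$ at $w$ of degree $k$. On the ball of radius
$2\varepsilon$ about $w$, the Lipschitz constant of $G-p$ is $O(\varepsilon^k)$. Hence
\[
 G(w+tv)=\gamma(t)-p(u(t))+p(w+tv)+O(\varepsilon^{k+2}),\qquad 0\le t\le1 .
\]
The first three terms on the right have $t$-derivatives of order $k+2$ that are
$O(\varepsilon^{k+2})$. So the finite difference of $G$ of order $k+2$, with step
$v/(k+2)$, is $O(\|v\|^{k+2})$. The mollifications of $G$ therefore have locally
uniformly bounded directional derivatives of order $k+2$. By polarization all their
derivatives of this order are so bounded, and $G$ is locally $C^{k+1,1}$. By induction
$Y$ is a $C^\infty$ submanifold. Its Riemannian distance is $\ell$, which is radial,
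and it is complete because $Y$ is closed.

\medskip
{\em Step 5: the measure.}
Let $f$ be continuous, with compact support in a component of dimension $n'$.
Integrate $f(y)$ over the set $\{\|y-z\|\le r\}$ with respect to
$\vol(dy)\,\lambda(dz)$, in both orders. As $r\to0$,
\[
 b(r)\int f\,d\vol=\omega_{n'}r^{n'}\Bigl(\int f\,d\lambda+o(1)\Bigr),
\]
where $\omega_{n'}$ is the volume of the Euclidean unit ball. So $b(r)/r^{n'}$ has a
positive finite limit. It follows that $n'=n$, and that $\lambda$ is the same multiple
of $\vol$ on all components.

\medskip
{\em Step 6: analyticity.}
We use the following theorem of Kotschwar \cite{Ko}. If $g(t)$, $t_0\le t\le t_1$, is
a smooth solution of the Ricci flow $\partial_tg=-2\Ric_g$ on a manifold, compact or
not, then $g(t)$ is real-analytic in normal coordinates for $t>t_0$.

Call a function on $Y\times Y$ radial if its lift is radial. Let $\mathcal Q$ be the
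linear space of symmetric tensor fields $h$ on $Y$ for which some radial function $q$,
smooth near the diagonal, satisfies $q(y,\exp_yv)=h_y(v,v)+O(\|v\|^3)$. It contains
the induced metric $g$. Any inequality between $q$ and $\ell$ that holds for all close
pairs starting at $y_0$ holds for all close pairs, because $\rho(x_0,\cdot)$ is onto.
Hence $h\mapsto h_{y_0}$ is injective, and $\mathcal Q$ is finite-dimensional. For the
same reason, if $h_{y_0}$ is positive definite, then $h$ is a Riemannian metric
comparable to $g$.

For such $h$, the distance $\ell_h$ is given by (\ref{chain}) with $\sqrt q$ in place
of the norm in the sum, so it is radial. The argument of Step 5 shows that the volume
of $h$ is a multiple of $\lambda$. By (A3), the average of $\ell_h(y,\cdot)^2$ over
the $h$-ball of radius $r$ about $z$ is a radial function of $(y,z)$. For a function
$f$ that is smooth near $z$, the average over this ball equals
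\begin{equation}\label{mean}
 f(z)+\frac{r^2}{2(n+2)}\,\Delta_hf(z)+o(r^2).
\end{equation}
So $\Delta_h\ell_h(y,\cdot)^2$ agrees near the diagonal with a radial function. Its
value at $\exp_yv$ is $2n-\frac23\Ric_h(v,v)+O(\|v\|^3)$. Hence $\Ric_h\in\mathcal Q$.

The map $h\mapsto\Ric_h$ is smooth on the open cone of positive definite elements of
$\mathcal Q$, as one sees by evaluating at $y_0$. The Ricci flow is thus an ordinary
differential equation on this cone. It has a solution with $g(0)=g$ on an interval
$[-\tau,\tau]$, and Kotschwar's theorem shows that $g$ is analytic.

\subsection{Proof of Theorem 1}

Let $N$ be locally maximal, and take $C,\phi,\eta,\Theta$ from Lemma 3. Put
$\Hi=L^2(\mu)$ and $\Phi x=\phi(x,\cdot)$. By (\ref{self}),
$\langle\Phi x,\Phi y\rangle=C(x,y)$, and every $\Phi x$ is a fixed point of the map
\[
 R(u)=\int_X\Theta(\langle u,\Phi z\rangle)\,\eta(z,\cdot)\,\mu(dz).
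\]
If $\|u-\Phi x\|<1/2$, the integrand vanishes unless $C(x,z)>0$, which confines $z$ to
a compact set. So $R$ is $C^\infty$ near $\Phi x$. Its derivative is a Bochner
integral of operators of rank at most one, and is therefore compact. Thus
$I-DR(\Phi x)$ has closed range and finite-dimensional kernel. Let $\Pi$ be the
orthogonal projection onto the range. By the implicit function theorem, the set
$\{u:\Pi(u-R(u))=0\}$ is a finite-dimensional $C^\infty$ submanifold near $\Phi x$. It
contains all nearby points of $\Phi(X)$, so $\Phi$ satisfies the hypotheses of
Lemma 4.

By Lemma 2 there are locally maximal subschemes $N^{(j)}$ that shrink to $\{e\}$. Let
$\Phi^{(j)}$ be the corresponding maps, and put
\[
 \Phi_j=j^{-1/2}(\Phi^{(1)},\dots,\Phi^{(j)}),\qquad
 C_j(x,y)=\langle\Phi_jx,\Phi_jy\rangle,\qquad
 N_j=N^{(1)}\cap\dots\cap N^{(j)} .
\]
Then $\Phi_j$ also satisfies the hypotheses of Lemma 4, and $\{C_j=1\}=N_j$. Being
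proper, $\Phi_j$ identifies $X_j=X/N_j$ with $\Phi_j(X)$. This proves (i).

The projection $\pi:X_{j+1}\to X_j$ is the restriction of a bounded linear map, so it
is smooth. It is also proper and onto. By Sard's theorem it is a submersion at some
point $\Phi_{j+1}x_0$. So there is a constant $c$ such that the following holds for
$x=x_0$: whenever $\|\Phi_jx-\Phi_jy\|$ is small, some $y'\in[y]_{N_j}$ satisfies
\[
 \|\Phi_{j+1}x-\Phi_{j+1}y'\|\le c\,\|\Phi_jx-\Phi_jy\| .
\]
By copying triangles, this holds for every $x$. Hence the differential of $\pi$ is
onto everywhere. Finally, the natural map from $X$ to the inverse limit is continuous,
proper and injective. It is onto because the classes are compact, so it is a
homeomorphism.

\subsection{Proof of Theorem 2}

The compact sets $N_j$ decrease to $\{e\}$, so they eventually lie in any neighborhood
of $e$. This settles the second case.

In the first case, the maps $X_{j+1}\to X_j$ are fiber bundles over each component, by
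Ehresmann's theorem. A closed coordinate ball of $X_j$ is contractible, so it lifts
successively to $X_{j+1},X_{j+2},\dots$, and thus embeds in $X$. Hence
$\dim X_j\le\dim X$. The dimensions are nondecreasing, so they are constant from some
$j_0$ on, and from then on the projections are finite coverings. The preimage in $X$
of an open coordinate ball $B\subset X_{j_0}$ is then homeomorphic to $B\times F$,
where $F$ is an inverse limit of finite sets. Local connectedness forces $F$ to be
finite. So for large $j$ some class $[x]_{N_j}$ is a single point. Since
$\rho(x,\cdot)$ maps this class onto $N_j$, we get $N_j=\{e\}$.

\subsection{Proof of Theorem 3}

Let $(X,d)$ be a limit. It is a proper, geodesic and doubling metric space, so it is
locally connected and finite-dimensional. By Theorem 2 it suffices to make it a
Funk--Hecke space.

Realize the convergence inside one proper metric space, and take all limits along a
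fixed nonprincipal ultrafilter. Each $d_i$ is radial by Lemma 1(ii). The counting
measures, normalized to give unit balls mass $1$, converge vaguely to a Radon measure
$\mu$ on $X$. It has full support by the doubling condition.

Consider sequences of radial functions on $\Gamma_i\times\Gamma_i$ that are uniformly
bounded, are uniformly Lipschitz in both variables, and vanish when $d_i$ exceeds some
fixed number. Let $\mathcal A$ be the set of their limits on $X\times X$. It is an
algebra under pointwise multiplication, and it contains $\theta(d)$ for every
compactly supported Lipschitz function $\theta$. With $a$ and $a'$ it contains
$\int a(x,u)a'(y,u)\,\mu(du)$. For $a\in\mathcal A$, none of
\[
 a(x,x),\qquad \sup_u|a(x,u)|,\qquad \int a(x,u)\,\mu(du)
\]
depends on $x$, since this is so on each $\Gamma_i$. In particular $\mathcal A$ embeds
isometrically in $C_0(X)$, and so it has a uniformly dense sequence $a_1,a_2,\dots$.

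Put $\rho=(d,a_1,a_2,\dots)$. The image of $\mu$ under $\rho(x,\cdot)$ does not depend
on $x$, and hence neither does the range $K$ of this map. The first coordinate is
proper on $K$, so $K$ is locally compact and (A1) and (A2) hold. The elements of
$\mathcal A$ are radial for $\rho$. By the Stone--Weierstrass theorem they approximate
any member of $C_c(K)$ uniformly, with supports in a fixed compact set. This gives
(A3).

\subsection{Proof of Theorem 4}

Choose a nonnegative smooth function of $C_j$, say $\theta_j\in C_c(K)$, with
$\int\theta_j\,d\nu=1$. Since $\{C_j=1\}=N_j$, this can be done so that the supports
of the $\theta_j$ shrink to $\{e\}$. Define the mean square integral
\[
 \bZ_j(x;t)=\int_X\theta_j(x,z)\,\bZ(z;t)\,\mu(dz).
\]
Its mean is constant, and its covariance matrix function is
$\theta_j*\bC(\cdot\,;t)*\theta_j$, which is radial by (A3). The kernel
$\theta_j(x,z)$ is a smooth function of $\langle\Phi_jx,\Phi_jz\rangle$, so $\bZ_j$ is
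a mean square $C^\infty$ function of $\Phi_jx$. By Jensen's inequality,
$\mathrm E\|\bZ_j(x;t)-\bZ(x;t)\|^2$ is at most the supremum of
$2\operatorname{tr}\{\bC(e;0)-\bC(k;0)\}$ over $k$ in the support of $\theta_j$. This
bound tends to zero.

\subsection{Proof of Theorem 5}

Condition (A2) holds by compactness, and (A3) follows from (\ref{FH}) by uniform
approximation. Taking $i=j$ in (\ref{FH}) shows that $P_n^*=P_n$. Taking $x=y$ shows
that the $P_n$ form an orthogonal basis of $L^2(\nu)$. By (\ref{FH}) and the
Cauchy--Schwarz inequality, for every $f\in L^2(\nu)$ there are numbers $\hat f(n)$
with $f*P_n=\hat f(n)P_n$.

With $\theta_j$ as above, $\theta_j*P_n\to P_n$ uniformly, so $\hat\theta_j(n)\ne0$
for large $j$. Then $P_n=\hat\theta_j(n)^{-2}\,\theta_j*P_n*\theta_j$ is a smooth
function of $(\Phi_jx,\Phi_jy)$. Averaging over geodesic balls of radius $r$ in $X_j$
is convolution with a bounded radial function, by Theorem 1. So it multiplies
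$P_n(\cdot,y)$ by a number that depends only on $n$, $j$ and $r$. Letting $r\to0$ in
(\ref{mean}) shows that $P_n(\cdot,y)$ is an eigenfunction of the Laplace--Beltrami
operator. The same holds in the other variable by symmetry.

\end{document}
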